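# Finding Reductions without Search using Homomorphism Preservation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions between decision problems can be found automatically: a learner searches an outline of logical queries while a teacher supplies counter-examples. When the search fails, one may enlarge the outline with more clauses, negation, the order of the universe or quantifiers. Little is known about which of these additions can help.

We show that negation, order and quantifiers can be removed when the target is a finite-domain constraint satisfaction problem (CSP) and the source is closed under inverse homomorphisms. The only condition is that the order does not occur under a universal quantifier, and it cannot be dropped. Rossman's homomorphism preservation theorem is the case of a one-element target. If the source is also a finite-domain CSP, each dimension has one explicit query that is a reduction whenever any quantifier-free query of that dimension is. When it is not, two examples refute all these queries at once.

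As applications, we decide the existence of one-dimensional quantifier-free reductions between CSPs. We show that without successor, reducing directed to undirected reachability on $n$ vertices takes dimension $\Theta(\log n)$. We also separate the standard complete problems for L, NL, ⊕L, P and NP under all first-order reductions that meet the condition above.

## 1. Introduction

Many reductions in complexity theory are simple enough to be written as a few quantifier-free formulas, and so they can be searched for by machine. In the model of Jordan and Kaiser (2016), the user fixes an *outline*, which determines the dimension of the query and the shape of its formulas. A learner proposes instantiations of the outline and a teacher answers with counter-examples. The process ends when a hypothesis is accepted or the learner reports $\bot$, meaning that none is left.

An answer of $\bot$ concerns only one outline. The reduction might need one more clause, a comparison $x<y$, or a quantifier. Each addition enlarges the search, and there are infinitely many to try. Which of them can make a difference? And is there a best hypothesis, which could be written down in advance so that only the teacher has work to do?

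We answer both questions for reductions between finite-domain CSPs. Up to complementation, these include directed and undirected reachability, Horn satisfiability, linear equations and graph coloring. For each dimension $k$ there is a *canonical query*, which uses neither negation nor order, and which is a reduction if any quantifier-free query of dimension $k$ is. If it fails on a structure $A$, then every such query fails on $A$ or on the product of $A$ with the source template. Jordan and Kaiser ask how a teacher should choose its counter-examples. Here a good teacher needs at most two.

Quantifiers can only save dimensions. Our main theorem turns every order-free first-order reduction, and every existential reduction with order, into one without quantifiers, negation or order. For this the source can be any problem closed under inverse homomorphisms. Lower bounds for monotone reductions therefore extend to all these reductions.

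The results have limits. We allow a query to make a fixed number of copies of each tuple, which costs extra dimensions in the format of Jordan and Kaiser. We also exclude the successor relation, which is optional in their outlines, and we show that the main theorem is false with it.

Section 2 fixes the notation. Section 3 contains the two general results, Theorem 2 on canonical queries and Theorem 3 on first-order reductions. Section 4 applies them to concrete learning tasks.

### 1.1 Related Work

Automatic reduction finding began with Crouch, Immerman and Moss (2010) and was developed by Jordan and Kaiser (2013, 2016). These systems treat one finite hypothesis space at a time. Grange, Vehlken, Vortmeier and Zeume (2024) study when the correctness of a *given* reduction is decidable.

The closest work on CSPs is that of Dalmau and Opršal (2024). They show that their $k$-consistency reductions are universal among Datalog reductions. Our canonical query is a non-recursive relative of their construction and of the universal gadget of Barto, Bulín, Krokhin and Opršal (2021). Related constructions on $k$-tuples appear in Barto, Hadek and Zhuk (2026) and Rydval and Spiess (2026). All these reductions are monotone with respect to homomorphisms by design. What is new here is universality among reductions that are not monotone and can inspect an order.

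Rossman (2008) proved that a first-order sentence preserved under homomorphisms of finite structures is equivalent to an existential positive one. Atserias (2008) had treated the case of CSPs. Feder and Vardi (2003) removed negation and inequality from Datalog and other existential logics, while Dawar and Kreutzer (2008) showed that preservation fails for fixed-point logic. To our knowledge, no such theorem was known for first-order reductions. The gluing construction in Lemma 2 follows Rossman, and the use of Ramsey theory in Lemma 3 follows the canonical functions of Bodirsky, Pinsker and Tsankov (2013).

## 2. Background in Logic and Constraint Satisfaction

Signatures are finite and relational, with positive arities. Structures are finite unless stated otherwise, and inputs and templates are non-empty. We write $A\to B$ if there is a homomorphism from $A$ to $B$, and call $A,B$ *equivalent* if $A\to B\to A$. The substructure induced on $S$ is $A[S]$. A tuple belongs to a relation of the product $A\times B$ if both its projections do. We order products lexicographically, first coordinate first, and write $\bar a\otimes\bar b$ for the tuple of pairs $(a_i,b_i)$.

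For a *template* $C$, let $\mathrm{CSP}(C)=\{A\mid A\to C\}$. A class $\mathcal P$ is *closed under inverse homomorphisms* if $A'\to A\in\mathcal P$ implies $A'\in\mathcal P$. All CSPs have this property, and so do acyclicity and triangle-freeness.

**Example 1.** The following templates have universe $\{0,1\}$, unary relations $\mathrm{Src}=\{1\}$ and $\mathrm{Tgt}=\{0\}$, and one more relation:

$$\text{UReach}: x=y,\qquad \text{Reach}: x\le y,\qquad \text{Xor}: x\oplus y\oplus z=0,\qquad \text{Horn}: x\wedge y\rightarrow z .$$

A graph maps to Reach iff it has no directed path from Src to Tgt, and UReach treats undirected paths in the same way. The template 3Sat has the eight ternary clauses as relations. The five problems are complete for L, NL, ⊕L, P and NP, respectively. We use the same name for a template and its problem.

### 2.1 Queries

A *query* $q$ from $\tau$-structures to $\sigma$-structures has a finite set $T$ of *tags*. It has a formula $\varphi_t(\bar x)$ for each tag, and a formula $\varphi_{R,t_1,\dots,t_m}(\bar x_1,\dots,\bar x_m)$ for each $m$-ary $R\in\sigma$ and each choice of tags. All formulas are first-order over $\tau\cup\{<\}$.

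On a linearly ordered $A$, the elements of $q(A)$ are the pairs $(t,\bar a)$ with $A\models\varphi_t(\bar a)$, and the other formulas define the relations on them. The *dimension* of $q$ is the largest length of a tuple $\bar a$. A query is *full* if every $\varphi_t$ is $\top$.

Unused coordinates only duplicate elements and give an equivalent output. Outside Lemma 2 we therefore assume that all tags have tuples of the same length $k\ge1$. The relational queries of Jordan and Kaiser are those with one tag. On inputs with at least two elements, further tags can be coded by the equality pattern of extra coordinates, again with an equivalent output.

A query is *correct on* an ordered $A$ if $A\in\mathcal P\iff q(A)\to C$. It is a *reduction* from $\mathcal P$ to $\mathrm{CSP}(C)$ if it is correct on every input under every linear order.

### 2.2 Fragments of First-Order Logic

Quantifier-free formulas may use negation and $<$, but not successor. A formula is *positive* if it is built from $\tau$-atoms, equalities, $\top$ and $\bot$ using only $\wedge$ and $\vee$. So positive formulas have no quantifiers and no order. Allowing $\exists$ gives the *existential positive* formulas. A *pp-formula* is an existentially quantified conjunction of $\tau$-atoms and equalities. Homomorphisms preserve pp-formulas.

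**Definition 1.** A first-order formula is *tame* if, in negation normal form, the symbol $<$ does not occur in the scope of a universal quantifier.

All order-free formulas are tame, as are all existential formulas with order. A query belongs to a fragment if all its formulas do.

Let $L_0$ consist of the Boolean combinations of pp-formulas. Let $L_{d+1}$ consist of the Boolean combinations of formulas $\exists\bar y\,\psi$ with $\psi\in L_d$. A query has *depth* $d$ if each of its formulas has the form $\exists\bar y\,\beta$, where $\beta$ is a Boolean combination of order atoms and $L_d$-formulas.

Every tame query can be written with some depth: pull to the front the existential quantifiers that lie outside all universal ones. In a query of depth $0$, we call the pp-formulas that are combined its *constituents*.

### 2.3 Universal Structures

We use one result from Ramsey theory. The structure in it is due to Cherlin, Shelah and Shi (1999), and its ordered $\omega$-categorical Ramsey expansion to Hubička and Nešetřil (2019); see also Bodirsky, Madelaine and Mottet (2021). Item (3) is the Ramsey property applied once for each orbit.

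**Theorem 1.** *Let $\mathcal F$ be a finite set of finite connected structures. There are a countable linearly ordered structure $\mathbb G$ and a group $\Gamma$ of order-preserving automorphisms of $\mathbb G$ such that the following hold for every $k$.*

1. *A finite unordered structure embeds in $\mathbb G$ iff no member of $\mathcal F$ maps homomorphically to it.*
2. *$\Gamma$ has finitely many orbits on $k$-tuples.*
3. *For each finite $X\subseteq\mathbb G$ and each finite set of colors, there is a finite $Y\subseteq\mathbb G$ with this property. For every coloring of $Y^k$ there is $\gamma\in\Gamma$ such that $\gamma X\subseteq Y$ and the color of a tuple in $(\gamma X)^k$ depends only on its orbit.*

## 3. Simplifying Reductions

We begin with a lemma on products, which already settles the quantifier-free case for CSPs. We then simplify a tame reduction in three steps.

### 3.1 Products and Canonical Queries

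The product $A\times B$ always maps to $B$, even if $A$ does not. Yet every partial solution of $A$ places a piece of $A$ inside it, and a query of depth $0$ treats the two pieces alike.

Fix such a query. An ordered structure $G$ is a *conservative extension* of $A$ if $A$ is an induced ordered substructure of $G$, and every constituent that holds in $G$ of a tuple from $A$ also holds of it in $A$. In particular, $A$ is a conservative extension of itself.

**Lemma 1.** *Let $q$ have depth $0$. There is a number $r$ such that every tuple $((t_i,\bar a_i))_{i\le m}\in R^{q(A)}$ has a* witness set *$S\subseteq A$ of size at most $r$, which contains the entries of all $\bar a_i$ and has the following property. For every conservative extension $G$ of $A$, every structure $B$ and every homomorphism $h\colon A[S]\to B$,*
$$\big((t_i,\ \bar a_i\otimes h\bar a_i)\big)_{i\le m}\in R^{q(G\times B)} .$$
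*If $q$ is quantifier-free, the entries of the $\bar a_i$ form a witness set.*

*Proof.* Write the conjunction of $\varphi_{R,t_1,\dots,t_m}$ and all $\varphi_{t_i}(\bar x_i)$ as $\exists\bar y\,\beta$, and choose values for $\bar y$ that satisfy $\beta$ in $A$. Let $S$ consist of the entries of the $\bar a_i$, these values, and witnesses for each constituent of $\beta$ that is true under this assignment. Its size is bounded in terms of $q$.

The map $\iota(a)=(a,h(a))$ is a strictly increasing homomorphism from $A[S]$ to $G\times B$. So it keeps the truth values of order atoms, and true constituents stay true. If a constituent holds in $G\times B$ of a tuple $\iota\bar e$, then by projection it holds in $G$ of $\bar e$, and hence in $A$. So false constituents stay false, and $\beta$ holds of the image of the assignment. ∎

**Definition 2.** For templates $B$ and $C$, the *canonical query* $\mathrm{can}_k$ is the full query of dimension $k$ whose tags are the functions $f\colon B^k\to C$. It puts $((f_i,\bar a_i))_{i\le m}$ into $R$ iff
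$$\big(f_1(h\bar a_1),\dots,f_m(h\bar a_m)\big)\in R^C\quad\text{for every homomorphism } h\colon A[S]\to B,$$
where $S$ is the set of entries of $\bar a_1,\dots,\bar a_m$.

This query is positive. Its formula has one clause for each choice of $\bar b_1,\dots,\bar b_m$ with $(f_i(\bar b_i))_i\notin R^C$. The clause is the disjunction of all atoms and equalities in $\bar x_1,\dots,\bar x_m$ that are false in $B$ at $\bar b_1,\dots,\bar b_m$.

**Theorem 2.** *Consider reductions from $\mathrm{CSP}(B)$ to $\mathrm{CSP}(C)$.*

1. *If $A\to B$, then $\mathrm{can}_k(A)\to C$.*
2. *If $\mathrm{can}_k$ is incorrect on $A$, then every quantifier-free query of dimension at most $k$ is incorrect on $A$ or on $A\times B$.*
3. *A quantifier-free reduction of dimension at most $k$ exists iff $\mathrm{can}_k$ is a reduction.*

*Proof.* If $u\colon A\to B$ is a homomorphism, then so is $(f,\bar a)\mapsto f(u\bar a)$. This proves (1).

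For (2), item (1) shows that $A\not\to B$ and $\mathrm{can}_k(A)\to C$. Suppose that $q$ is correct on $A\times B$. Then there is a homomorphism $g\colon q(A\times B)\to C$, which we extend arbitrarily to all of $T\times(A\times B)^k$. Define
$$f_{t,\bar a}(\bar b)=g(t,\bar a\otimes\bar b).$$
By Lemma 1 with $G=A$, the map $(t,\bar a)\mapsto(f_{t,\bar a},\bar a)$ is a homomorphism from $q(A)$ to $\mathrm{can}_k(A)$. Hence $q(A)\to C$, and $q$ is incorrect on $A$.

Item (3) follows from (2). ∎

So the learner need not search, and $\mathrm{can}_k$ has to be tested only on negative instances. If it fails on $A$, a teacher allowed examples of size up to $|A||B|$ can answer every hypothesis with $A$ or $A\times B$. A consistent learner then reports $\bot$ after at most two examples, however many clauses or tags its outline has.

### 3.2 Removing Quantifier Alternations

To lower the depth of a query, we first glue spare witnesses onto its input.

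**Lemma 2.** *For every tame query $q$ there is a query $q'$ of depth $0$ with the following property. For every ordered $A$ there is an ordered $A^*$, equivalent to $A$ as a $\tau$-structure, such that $q'(A)\cong q(A^*)$.*

*Proof.* It suffices to pass from depth $d+1$ to depth $d$. The $L_{d+1}$-formulas of $q$ are built from finitely many $L_1$-formulas. Using disjunctive normal form, we write these as Boolean combinations of formulas
$$\chi(\bar x)=\exists\bar y\,\Big(\alpha(\bar x,\bar y)\wedge\bigwedge_j\neg\nu_j(\bar x,\bar y)\Big),$$
where $\alpha$ is a conjunction of atoms and equalities, and each $\nu_j$ is a pp-formula. Let $s\ge 1$ bound $|\bar x|+|\bar y|$ in all of them.

We define an extension $\Delta(A)$ of $A$. Consider a structure $W$ on a subset of $\{1,\dots,s\}$, a set $U\subseteq W$, and a map $u\colon U\to A$ that extends to a homomorphism $W\to A$. For each such triple we add $s+1$ copies of $W$, identifying each $w\in U$ with $u(w)$. The new elements of one copy form a *flap*, and $u(U)$ is its *base*. A tuple of a relation that meets a flap lies within that flap and its base. The extensions of the maps $u$ give a retraction $\rho\colon\Delta(A)\to A$, so $\Delta(A)$ is equivalent to $A$.

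Each element of $\Delta(A)$ has a unique *name*, consisting of one of finitely many tags and a tuple from $A$. An element $a\in A$ has a special tag and the tuple $a$. The $i$-th copy of $w\in W\setminus U$ has the tag $(W,U,i,w)$ and the tuple $u$. We order $\Delta(A)$ by tags and then lexicographically.

With the tags fixed, a formula about elements of $\Delta(A)$ translates into a formula about their names in $A$. Being a name is a pp-condition. Equality and the relations of $\Delta(A)$ are positive conditions on names. So pp-formulas translate into existential positive formulas, which lie in $L_0$.

We claim that each $\chi$ also translates into $L_0$. Suppose that $\Delta(A)\models\chi(\bar e)$ with witness $\bar d$. Let $X\subseteq A$ be the set of entries in the names of $\bar e$, and let $K$ be the union of $X$ and the flaps that meet $\bar e$. The bases of these flaps lie in $X$. Let $O$ be the set of entries of $\bar d$ outside $K$, and $U$ the set of entries of $\bar e\bar d$ in $X$.

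Suppose $O\neq\emptyset$. The structure $W=\Delta(A)[O\cup U]$ has at most $s$ elements, and $\rho$ extends the inclusion $U\to A$ to it. So there are $s+1$ flaps that copy $O$ over $U$. One of them, $O'$, avoids $\bar e$ and is thus disjoint from $K$. Form $\bar d'$ from $\bar d$ by moving the entries in $O$ to their copies in $O'$.

A tuple of a relation that meets $O$ cannot meet a flap in $K$. So every relational atom of $\alpha(\bar e,\bar d)$ that involves $O$ lies in $W$ and is copied. The other atoms are unchanged and equalities are kept, so $\alpha(\bar e,\bar d')$ holds. The map that sends $O'$ back to $O$ and fixes everything else is an endomorphism of $\Delta(A)$ taking $\bar e\bar d'$ to $\bar e\bar d$. Hence no $\nu_j(\bar e,\bar d')$ holds, and $\bar d'$ is a witness.

Whether or not $O$ is empty, we have found a witness whose names use only elements of $X$. In the translation of $\chi$, the block $\exists\bar y$ can therefore be replaced by a finite disjunction over tags and tuples of the free variables. This proves the claim.

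Any other block of existential quantifiers translates into a disjunction of such blocks. By induction, the $L_{j+1}$-formulas in $q$ translate into $L_j$. Order atoms translate into quantifier-free formulas. So $A\mapsto q(\Delta(A))$ is given by a query of depth $d$. ∎

### 3.3 Removing Negation and Order

The next step stores the order and the negative information in the tags. Theorem 1 shows that finitely many tags suffice.

**Lemma 3.** *Let $\mathcal P$ be closed under inverse homomorphisms. If a query $q$ of depth $0$ reduces $\mathcal P$ to $\mathrm{CSP}(C)$, then so does a full existential positive query $p$.*

*Proof.* Every pp-formula is equivalent to a conjunction of equalities between free variables and connected pp-formulas without equality. We may assume that each constituent of $q$ is of one of these two kinds.

For each connected constituent $\psi(\bar x)$ with free variables, add a relation symbol $N_\psi$. Expand each input $D$ to $D^+$ by letting $N_\psi$ hold exactly where $\psi$ fails. Let $\Sigma(D)$ be the set of constituents that are sentences and fail in $D$.

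There are finitely many sets $\Sigma$ of the form $\Sigma(D)$. For each, let $\mathcal F_\Sigma$ consist of the formulas $N_\psi(\bar x)\wedge\psi(\bar x)$ and the sentences in $\Sigma$, read as structures on their variables. They are connected, so Theorem 1 provides a structure $\mathbb G_\Sigma$ and its group.

No member of $\mathcal F_{\Sigma(D)}$ maps to $D^+$. We fix an embedding of $D^+$ in $\mathbb G_{\Sigma(D)}$, identify $D$ with its image, and give it the inherited order. By the choice of $\mathcal F_\Sigma$, we have the following for each $\gamma$ in the group.

> (∗) The ordered $\tau$-structure on any finite subset of $\mathbb G_{\Sigma(D)}$ containing $\gamma D$ is a conservative extension of $\gamma D$.

Write $[\bar d]$ for the orbit of $\bar d$. The tags of $p$ are the pairs $(t,O)$, where $t\in T$ and $O$ is an orbit of $k$-tuples in some $\mathbb G_\Sigma$. For every input $D$ and every tuple $((t_i,\bar d_i))_i\in R^{q(D)}$, with witness set $S$, we adopt the rule
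$$\big((t_i,[\bar d_i],h\bar d_i)\big)_i\in R^{p(A)}\quad\text{for every homomorphism } h\colon D[S]\to A .$$
Each rule is expressed by a pp-formula. There are only finitely many different rules, because $|S|\le r$. So they define a full existential positive query.

Taking $D=A$ and inclusions for $h$ shows that $(t,\bar a)\mapsto(t,[\bar a],\bar a)$ is a homomorphism $q(A)\to p(A)$. Thus $p(A)\to C$ implies $A\in\mathcal P$.

Conversely, let $A\in\mathcal P$. The structure $p(A)$ is a disjoint union with one part for each $\Sigma$, so we fix $\Sigma$. For each rule of this part, choose one $D$ that gives rise to it. Let $X\subseteq\mathbb G_\Sigma$ be a finite set containing these structures and a tuple from each orbit. Apply item (3) of Theorem 1 with the functions $T\times A^k\to C$ as colors. Let $G$ be the ordered $\tau$-structure on the resulting set $Y$.

Since $G\times A\to A$, we have $G\times A\in\mathcal P$. Take a homomorphism $g\colon q(G\times A)\to C$ and extend it arbitrarily to $T\times(G\times A)^k$. Color each $\bar d\in Y^k$ by the function $(t,\bar a)\mapsto g(t,\bar d\otimes\bar a)$, and let $\gamma$ be as in item (3). Then
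$$g'(t,[\bar d],\bar a)=g(t,\gamma\bar d\otimes\bar a)\qquad(\bar d\in X^k)$$
is well defined.

Consider a tuple produced by a rule, with its chosen $D$ and a homomorphism $h$. By (∗) and Lemma 1, the tuple $((t_i,\gamma\bar d_i\otimes h\bar d_i))_i$ lies in $R^{q(G\times A)}$. So $g$ maps it into $R^C$, and $g'$ is a homomorphism. ∎

For $\mathcal P=\mathrm{CSP}(B)$, Theorem 1 can be avoided. In the rules, replace the tag $(t_i,[\bar d_i])$ by the function $f_{t_i,\bar d_i}$ obtained from $q(D\times B)\to C$ as in Theorem 2. Then $q(A)\to p(A)$ as before. By Lemma 1, each homomorphism $u\colon A\to B$ gives the homomorphism $(f,\bar a)\mapsto f(u\bar a)$ from $p(A)$ to $C$.

### 3.4 Removing Existential Quantifiers

It remains to move the witnesses into the coordinates. This splits each element into many copies, and the target may have no way to force them to agree. The finiteness of $C$ makes that unnecessary.

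**Lemma 4.** *For every full existential positive query $p$ and every template $C$, there is a positive query $p'$ such that $p'(A)\to C\iff p(A)\to C$ for all $A$.*

*Proof.* Write the formulas of $p$ as $\exists\bar y\,\beta$, with $\beta$ positive and $|\bar y|=r\ge1$. The elements of $p'(A)$ are all $(t,\bar a\bar e)$ with $(t,\bar a)\in p(A)$ and $\bar e\in A^{r|C|}$. We put $((t_i,\bar a_i\bar e_i))_i$ into $R$ iff $\beta(\bar a_1,\dots,\bar a_m,\bar w)$ holds for some tuple $\bar w$ of entries of $\bar e_1$. This is a positive condition, and forgetting $\bar e$ gives $p'(A)\to p(A)$.

Now let $g\colon p'(A)\to C$ be a homomorphism. Call $c\in C$ *stable* for $(t,\bar a)$ if every set of at most $r$ elements of $A$ is contained in some $\bar e$ with $g(t,\bar a\bar e)=c$. A stable value exists. Otherwise each $c$ is excluded by some set $Z_c$, and a tuple $\bar e$ containing all the sets $Z_c$ could receive no value.

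Send each element of $p(A)$ to a stable value. Given a tuple in $R^{p(A)}$ with witness $\bar w$, we can attain the chosen values with tuples $\bar e_i$ such that $\bar e_1$ contains $\bar w$. The resulting tuple lies in $R^{p'(A)}$, so the chosen values form a tuple of $R^C$. ∎

**Theorem 3.** *Let $\mathcal P$ be closed under inverse homomorphisms and let $C$ be a finite template. The following are equivalent.*

1. *A tame query reduces $\mathcal P$ to $\mathrm{CSP}(C)$.*
2. *A positive query reduces $\mathcal P$ to $\mathrm{CSP}(C)$.*

*If $\mathcal P=\mathrm{CSP}(B)$ for a finite $B$, both hold iff $\mathrm{can}_k$ is a reduction for some $k$.*

*Proof.* Positive queries are tame. Conversely, $\mathcal P$ does not distinguish equivalent structures, so Lemma 2 turns a tame reduction into one of depth $0$. Lemmas 3 and 4 make it positive. The last claim follows from Theorem 2. ∎

**Example 2.** Let $\mathcal Q$ be a property preserved under homomorphisms, and let $\mathcal P$ be its complement. If $C$ is a single point with an empty unary relation, a reduction to $\mathrm{CSP}(C)$ amounts to a sentence defining $\mathcal Q$. Theorem 3 then gives Rossman's theorem.

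Other targets give further preservation theorems. Suppose that $\mathcal Q$ is defined, under every order, by a transitive closure sentence
$$\exists\bar x\bar y\,\big(\alpha(\bar x)\wedge\mathrm{TC}[\varphi](\bar x,\bar y)\wedge\beta(\bar y)\big)$$
with $\alpha,\beta,\varphi$ tame. This is a tame reduction from $\mathcal P$ to Reach, so there is a positive one. Hence $\mathcal Q$ is defined by a linear Datalog program with one recursive predicate for each tag.

## 4. Applications

We now turn to learning tasks with no bound on the size of the inputs.

### 4.1 Reductions of Dimension One

**Problem.** Given templates $B$ and $C$, we ask whether some quantifier-free query of dimension one is a reduction. The query may use the order and any number of tags, so there are infinitely many hypotheses and infinitely many examples.

**Results.** An MMSNP sentence guesses unary predicates and forbids finitely many conjunctions, each consisting of input atoms and literals in the guessed predicates. Feder and Vardi (1998) proved that implication between such sentences on finite structures is decidable.

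**Theorem 4.** *It is decidable whether there is a quantifier-free reduction of dimension one from $\mathrm{CSP}(B)$ to $\mathrm{CSP}(C)$.*

*Proof.* By Theorem 2, we must decide whether $\mathrm{can}_1(A)\to C$ implies $A\to B$. The second condition is in MMSNP. For the first, guess predicates $X_{f,c}$, and require that for each $x$ and $f$ some $X_{f,c}(x)$ holds. Then forbid $\alpha\wedge\bigwedge_iX_{f_i,c_i}(x_i)$ for each $\bar c\notin R^C$ and each disjunct $\alpha$ in the disjunctive normal form of $\varphi_{R,\bar f}$. The formula $\alpha$ is positive, and its equalities can be removed by substitution. So this is an MMSNP sentence too. ∎

### 4.2 Directed and Undirected Reachability

**Problem.** We look for a quantifier-free reduction from Reach to UReach. With successor, finding one would show that L = NL.

We treat a wider class of targets. A ternary *polymorphism* of $C$ is a homomorphism $\mu\colon C^3\to C$. It is *Maltsev* if $\mu(x,x,y)=\mu(y,x,x)=y$, and a *majority* if it returns any value that occurs at least twice among its arguments. UReach and Xor have the Maltsev polymorphism $x\oplus y\oplus z$, and Reach has a majority polymorphism.

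**Teacher.** By Theorem 2, the teacher needs only one negative instance that fools $\mathrm{can}_k$. The following tool constructs such instances when $B$ has universe $\{0,1\}$.

An *evaluation* $\lambda$ on a set $V$ assigns an element of $C$ to each function $F\colon\{0,1\}^V\to C$, and assigns to each constant function its value. Every assignment $\alpha$ gives an evaluation $F\mapsto F(\alpha)$. We write $\mathbf 0$ and $\mathbf 1$ for those given by the constant assignments.

Let $S\subseteq V$ and $M\subseteq\{0,1\}^S$. We say that $\lambda$ is *supported by* $M$ if, for every relation $R$ and all $F_1,\dots,F_m$ depending only on $S$,
$$\big(F_i(\alpha)\big)_i\in R^C\text{ whenever }\alpha|_S\in M\quad\Longrightarrow\quad\big(\lambda(F_i)\big)_i\in R^C .$$
This property passes to supersets of $M$. For a structure $A$ on $V$, we call $\lambda$ *good on* $S$ if it is supported by the set of homomorphisms $A[S]\to B$. For evaluations on disjoint sets $V_1$ and $V_2$, let
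$$(\lambda_1\cdot\lambda_2)(F)=\lambda_1\big(\alpha\mapsto\lambda_2(\beta\mapsto F(\alpha\beta))\big).$$

**Lemma 5.**

1. *A Maltsev or majority polymorphism, applied pointwise to evaluations supported by $M$, gives an evaluation supported by $M$.*
2. *If each $\lambda_j$ is supported by $M_j$, then $\lambda_1\cdot\lambda_2$ is supported by $M_1\times M_2$. On functions depending only on $V_j$, the product agrees with $\lambda_j$.*
3. *Let $C$ have arities at most $m$. If $\lambda$ is good on all sets of size at most $mk$, then $\mathrm{can}_k(A)\to C$.*

*Proof.* Item (1) holds because the polymorphism preserves $R^C$ and satisfies $\mu(c,c,c)=c$. For (2), apply the support property of $\lambda_2$ for each $\alpha$ whose restriction lies in $M_1$, and then that of $\lambda_1$. The second claim holds because evaluations fix constants. For (3), the map $(f,\bar a)\mapsto\lambda(\alpha\mapsto f(\alpha\bar a))$ is a homomorphism by Definition 2. ∎

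**Results.** Let $P_d$ be the directed path on $2^d$ vertices, with its first vertex in Src and its last in Tgt. The halving argument below extends to all Maltsev targets the logarithmic degree bound of Buss and Pitassi (1998) for the induction principle. For positive reductions to UReach, non-existence also follows from Egri, Larose and Tesson (2008). The upper bound uses the reversible pebbling of Bennett (1989).

**Theorem 5.**

1. *Let $C$ have a Maltsev polymorphism and arities at most $m$. As a reduction from Reach to $\mathrm{CSP}(C)$, every quantifier-free query of dimension $k$ is incorrect on $P_{mk}$ or on $P_{mk}\times\mathrm{Reach}$.*
2. *For $C=\mathrm{UReach}$ and $k\ge2$, the query $\mathrm{can}_k$ is correct on all graphs with at most $2^{k-2}$ vertices.*

*So the least dimension of a quantifier-free query that reduces Reach to UReach on graphs with at most $n$ vertices is $\Theta(\log n)$.*

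*Proof.* For (1), we construct an evaluation $\lambda_d$ on $P_d$ that is good on all sets of size at most $d$. Lemma 5 and Theorem 2 then apply. Any assignment serves as $\lambda_0$. Split $P_{d+1}$ into its first half $V_1$ and second half $V_2$, view each as a copy of $P_d$, and set
$$\lambda_{d+1}=\mu(\lambda_d\cdot\mathbf 0,\ \lambda_d\cdot\lambda_d,\ \mathbf 1\cdot\lambda_d).$$

Let $|S|\le d+1$. If $S\subseteq V_1$, the first two arguments agree on functions depending only on $S$. There $\lambda_{d+1}$ agrees with $\mathbf 1$, which is a solution of $P_{d+1}[S]$. If $S\subseteq V_2$, the last two arguments agree and we obtain the solution $\mathbf 0$.

Otherwise each half contains at most $d$ elements of $S$. Let $M_j$ be the set of solutions on $S\cap V_j$ in the $j$-th copy of $P_d$. The three arguments are supported by $M_1\times\{\bar 0\}$, $M_1\times M_2$ and $\{\bar 1\}\times M_2$. All these assignments solve $P_{d+1}[S]$: if $S$ contains the middle edge, then its tail has value $0$ or its head has value $1$. So $\lambda_{d+1}$ is good on $S$.

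For (2), we need only the tag that computes the conjunction of $k$ bits. Represent a non-empty set $Z$ of at most $k$ vertices by any tuple listing it. Two representatives of one set are adjacent in $\mathrm{can}_k(A)$.

We claim that $Z$ is connected to $Z\cup\{z'\}$ whenever $j\ge 1$, $|Z|+j\le k$, and a path of length at most $2^{j-1}$ leads from $Z$ to $z'$. For $j=1$, the two conjunctions agree on all partial solutions, so the sets are adjacent. For larger $j$, take a midpoint $y$ of the path and apply the claim three times, along
$$Z,\quad Z\cup\{y\},\quad Z\cup\{y,z'\},\quad Z\cup\{z'\}.$$
If a path of length at most $2^{k-2}$ leads from $s\in\mathrm{Src}$ to $t\in\mathrm{Tgt}$, the claim connects $\{s\}\in\mathrm{Src}$ to $\{s,t\}\in\mathrm{Tgt}$. Graphs without a path from Src to Tgt are covered by Theorem 2(1). ∎

Thus a query can pass all tests up to a size exponential in its dimension, although no query of any dimension is correct.

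**Example 3.** In the format of Jordan and Kaiser, graphs have constants $s,t$ that formulas may mention. Each output constant is the lexicographically least tuple satisfying a given quantifier-free formula. We show that in this format too, without successor, two graphs refute every quantifier-free query of dimension $k$ from Reach to UReach. Each has at most $(k+1)2^{2k+3}$ vertices.

Let $A=P_{2k+2}$ and $A'=A\times\mathrm{Reach}$. Each has one vertex in Src and one in Tgt, which we take as $s$ and $t$. For $X\in\{A,A'\}$, form $X^\sharp$ from $k$ copies of $A'$ followed by $X$, identifying all copies of $s$ and all copies of $t$. Put $s,t$ first in the order and the other vertices block by block. Let $D$ be the common part of the two graphs, which omits the last block. Only $A^\sharp$ has a path from $s$ to $t$.

A $k$-tuple that meets the last block misses an earlier one. Move its entries in all blocks after the missed one by one block to the left. In $A^\sharp$, an entry $a$ of the last block moves to $(a,h(a))$, where $h$ solves the part of $A$ induced by these entries and $s,t$. Such an $h$ exists because this part is not the whole path. The move keeps all quantifier-free formulas and makes the tuple smaller. So the output constants lie over $D$ and are the same for both graphs.

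Suppose that $q$ is correct on $A'^\sharp$, and let $g$ map $q(A'^\sharp)$ to UReach, extended arbitrarily to all tuples. For $\alpha\in\{0,1\}^A$, let $\iota_\alpha\colon A^\sharp\to A'^\sharp$ fix $D$ and send each other vertex $a$ to $(a,\alpha(a))$. If $s,t\in S$ and $\alpha$ solves $A[S]$, then $\iota_\alpha$ is an ordered embedding on $D\cup S$. Since $\lambda_{2k+2}$ is good on sets of size at most $2k+2$, the map
$$\bar a\mapsto\lambda_{2k+2}\big(\alpha\mapsto g(\iota_\alpha\bar a)\big)$$
is constant along the edges of $q(A^\sharp)$. It agrees with $g$ on the output constants, so it separates them. Hence $q$ is incorrect on $A^\sharp$.

### 4.3 Complete Problems for Five Classes

**Problem.** We now allow all tame queries, of all dimensions, between the problems of Example 1.

**Results.** Theorem 3 leaves only positive queries to consider. For these, the separation of Horn from Reach goes back to the work of Afrati and Cosmadakis (1989) on linear Datalog. We include a short proof for all targets with a majority polymorphism.

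**Theorem 6.** *Among the five problems, a tame reduction exists exactly when it follows by reflexivity and transitivity from*
$$\mathrm{UReach}\le\mathrm{Reach}\le\mathrm{Horn}\le\mathrm{3Sat},\qquad \mathrm{UReach}\le\mathrm{Xor}\le\mathrm{3Sat}.$$

*Proof.* By Theorem 3 we may work with positive queries, and these compose. The five displayed reductions are positive. In turn, they symmetrize the edges, write $x\le y$ as $x\wedge x\to y$, write Horn constraints as clauses, write $x=y$ as $x\oplus y\oplus z=0$ with a new $z\in\mathrm{Tgt}$, and write equations as clauses. Any other reduction would imply one of $\mathrm{Reach}\le\mathrm{Xor}$, $\mathrm{Xor}\le\mathrm{Horn}$ and $\mathrm{Horn}\le\mathrm{Reach}$.

The first contradicts Theorem 5. The second, followed by unit propagation, would give a Datalog program for the unsolvable instances of Xor. Feder and Vardi (1998) showed that none exists.

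For the third, we define unsatisfiable Horn instances $H_d$. Let $H_0$ be a single root, which lies in both Src and Tgt. To form $H_{d+1}$, take three copies of $H_d$ and remove their roots $r_1,r_2,r_3$ from Tgt. Add a vertex $w$, a new root $r\in\mathrm{Tgt}$, and the constraints $r_1\wedge r_2\to w$ and $w\wedge r_3\to r$.

We again build $\lambda_d$, good on all sets of size at most $d$, starting from any assignment. Let $\lambda^i$ be the product of $\lambda_d$ on copy $i$ with the following assignment: the other copies get $1$, the root $r$ gets $0$, and $w$ gets $1$ exactly when $i=3$. Let $\lambda_{d+1}$ be the majority of $\lambda^1,\lambda^2,\lambda^3$.

Let $|S|\le d+1$. If $S$ lies inside one copy, two of the $\lambda^i$ agree there with the solution $\mathbf 1$, and so does $\lambda_{d+1}$. Otherwise $S$ has at most $d$ elements in each copy. Then every $\lambda^i$ is good on $S$, since the assignments supporting it give $r_i$ the value $0$ if $r_i\in S$. By Lemma 5, $\mathrm{can}_k$ is incorrect on $H_{mk}$ for every $k$, and Theorem 2 excludes a positive reduction. ∎

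**Example 4.** Tameness cannot be dropped from Theorem 3. Given successor and the first and last elements, every polynomial-time property is defined by a Datalog program in which input relations may be negated (Papadimitriou, 1985). Take such a program for the unsolvable instances of Xor. Instantiating its rules and splitting their bodies gives a reduction from Xor to Horn.

The three numeric predicates are needed only positively, since their complements are definable in Datalog. Each of them is a universal formula in $<$. So a query made of universal formulas with order reduces Xor to Horn, while by Theorem 6 no tame query does.

Finally, positive queries are Datalog$^\cup$ reductions in the sense of Dalmau and Opršal (2024), so lower bounds for those carry over to tame queries. For example, Rydval and Spiess (2026, Theorem 4) show that if 3-coloring has such a reduction to a finite-domain CSP, then it has a gadget reduction to it. By Theorem 3, the same conclusion follows from any tame reduction. By the construction in Example 4, extending this to all first-order reductions with order would prove P ≠ NP.

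## 5. Conclusions and Future Work

We asked what a learner gains from a richer outline. For reductions between finite-domain CSPs, negation and order give no new quantifier-free reductions in any dimension, once tags are allowed. Quantifiers give none either if the dimension may grow, until the order appears under a universal quantifier. Each dimension has a best quantifier-free hypothesis, and when it fails, two examples refute all the others.

Several questions remain. We do not know whether the correctness of $\mathrm{can}_k$ is decidable for $k\ge2$, or how many dimensions quantifiers can save. The canonical query has many tags, and it would be useful to find a small sufficient set of them with a SAT solver. Finally, our proofs need a finite target template. They do not cover targets such as acyclicity, or the strong connectivity problem in the running example of Jordan and Kaiser.
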